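# Chebyshev Alternance for Odd Polynomials via Induction on the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal coefficients for the Newton–Schulz iteration come from best uniform approximation by odd polynomials. Grishina, Smirnov and Rakhuba base their CANS method on the theorem that this approximation is unique and is characterized by an alternance. We give a short, self-contained proof of that theorem for every degree and every continuous function. The argument is an induction on the degree. Varying the leading coefficient upwards and downwards yields two alternances of opposite signs, and one of them extends the other by a point. The only estimate needed follows from Lagrange's interpolation formula, and it also gives sufficiency and uniqueness.

## 1. Introduction

The polar factor of a full-rank matrix with thin singular value decomposition $X=USV^T$ is $UV^T$. The Newton–Schulz iteration (Björck & Bowie, 1971), now used in the Muon optimizer (Jordan et al., 2024), approximates this factor by steps of the form
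$$X\mapsto\sum_{k=1}^n\alpha_kX(X^TX)^{k-1}=Up(S)V^T,\qquad p(x)=\sum_{k=1}^n\alpha_kx^{2k-1}.$$
If the singular values lie in $[a,b]$, then
$$\|Up(S)V^T-UV^T\|_2\le\max_{x\in[a,b]}|p(x)-1|.$$
Choosing a step is thus a problem of uniform approximation by odd polynomials.

Grishina et al. (2025, Theorem 3.1) characterize the solution for an arbitrary continuous target function and construct their polynomials from this characterization. Their proof quotes a general theorem of Hörmander (2018), which supplies both uniqueness and the reduction to finitely many points. The purpose of this paper is to prove the same statement directly.

- We show that an alternance lets one bound any correction that does not increase the error by the leading coefficient of that correction. The constant does not depend on the alternance points (Proposition 3.2).
- We deduce the whole theorem from this bound (Section 3.1). The complete argument is in Appendices A and B. It uses only Lagrange's formula and compactness of closed bounded sets in finite dimension.
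- We recover the optimal cubic step and give a shorter calculation of its convergence rate (Section 3.2).

## 2. Related work

The alternance theorem goes back to Chebyshev, Kirchberger and Borel; see Rubin (2024) for the history. Its substantial part is necessity, that is, producing the alternance. The proofs known to us take one of three routes.

**Improving the approximation.** The usual proof groups the extremal points of the error into finitely many blocks of constant sign. If there are too few blocks, it builds a polynomial with roots between them. It then checks, both near the extremal set and away from it, that a small multiple of this polynomial lowers the error (Mayans, 2006; Trefethen, 2020, Chapter 10). Crouzeix et al. (2018) give a streamlined, constructive version. Our proof needs none of these three steps.

**Convexity.** Another route shows that the origin lies in a convex hull associated with the extremal set, using separation and a similar perturbation estimate. Carathéodory's theorem then selects the points, and a further argument determines their signs (Cheney, 1966, Chapter 3; Rubin, 2024, Section 2.2). Helly's theorem can serve the same purpose (Hörmander, 2018). These methods cover general Haar spaces, which we do not treat.

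**Exchange.** Following de la Vallée Poussin (1919) and Remez, one can solve the problem on $n+1$ points and show that some choice of points maximizes the resulting error. An exchange rule then extends the error bound to the whole interval. We need neither the discrete problem nor the maximization over configurations.

**Ideas used here.** Comparing signs on an alternance is classical, as in de la Vallée Poussin's lower bound. Crouzeix et al. (2018), among others, obtain sufficiency and uniqueness together in this way. Inserting alternating values into Lagrange's formula is also a standard device, and Grishina et al. (2025, Appendix G) use it to compare derivatives at zero. Extremal problems with a prescribed coefficient as a parameter go back to Zolotarev. A different reduction of the degree, which flips signs on a fixed extremal set, appears in Sukhorukova et al. (2017). Our contribution is the inductive proof of necessity, of which we know no earlier occurrence.

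## 3. Best odd approximations and Newton–Schulz steps

### 3.1. Best odd approximations

Fix $0<a<b$ and write $\|g\|=\max_{[a,b]}|g|$ for a real function $g\in C[a,b]$. Let
$$L_n=\operatorname{span}\{x,x^3,\dots,x^{2n-1}\},\qquad L_0=\{0\}.$$
A *best approximation* of $f$ in $L_n$ is a minimizer of $\|p-f\|$ over $p\in L_n$.

Points $x_1<\dots<x_m$ of $[a,b]$ form an *alternance of length $m$ and sign* $\sigma\in\{-1,1\}$ for $g$ if
$$g(x_j)=\sigma(-1)^{m-j}\|g\|,\qquad j=1,\dots,m.\tag{1}$$
For $g\ne0$, the number $\sigma$ is the sign of $g$ at the last point.

**Theorem 3.1** (Grishina et al., 2025, Theorem 3.1). *For every $n\in\mathbb N$ and $f\in C[a,b]$:*

*(i) $f$ has exactly one best approximation in $L_n$;*

*(ii) $p\in L_n$ is this approximation if and only if $p-f$ has an alternance of length $n+1$.*

*Proof.* Given in Appendix A. ∎

The proof rests on the following inequality.

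**Proposition 3.2.** *Suppose that $g\in C[a,b]$ has an alternance of length $m$ and sign $\sigma$. Let $r\in L_m$, and let $t$ be its coefficient of $x^{2m-1}$. If $\|g-r\|\le\|g\|$, then*
$$\|r\|\le\sigma t\,b^{2m-1}.\tag{2}$$

*Proof.* Given in Appendix B. ∎

Inequality (2) says three things at once. If $t=0$, then $r=0$, which gives sufficiency and uniqueness. If $t\neq0$, then the alternance has the sign of $t$. If $t$ is small, then $r$ is small.

The last two facts drive the induction. We shift the leading coefficient of a best approximation by $t$ and optimize the other $n-1$ coefficients again. The new error has an alternance of length $n$. As $t\to0$ from the two sides, the original error inherits such an alternance with each sign, and together these give one of length $n+1$.

### 3.2. The cubic step

Let $\varepsilon(a,b)$ be the error of the best approximation of $f\equiv1$ in $L_2$. The next two results are from Grishina et al. (2025, Propositions 3.3 and 3.4). For the cubic, see also Chen & Chow (2014) and Amsel et al. (2025).

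**Proposition 3.3.** *Put $e=\sqrt{(a^2+ab+b^2)/3}$, $A=ab(a+b)$ and $B=2e^3$. The best approximation of $1$ in $L_2$ and its error are*
$$p(x)=\frac{2(3e^2x-x^3)}{B+A},\qquad\varepsilon(a,b)=\frac{B-A}{B+A}\in(0,1).$$
*The maximum of $p$ on $[a,b]$ occurs at $e$.*

*Proof.* Given in Appendix C. ∎

A step with error $\varepsilon$ leaves the singular values in $[1-\varepsilon,1+\varepsilon]$, and the next step is chosen for that interval.

**Proposition 3.4.** *Let $\varepsilon_1=\varepsilon(a,b)$ and $\varepsilon_{k+1}=\varepsilon(1-\varepsilon_k,1+\varepsilon_k)$. Then $\varepsilon_{k+1}\le\varepsilon_k^2$, $\varepsilon_k\to0$ and $\varepsilon_{k+1}/\varepsilon_k^2\to3/4$.*

*Proof.* Given in Appendix D. ∎

## 4. Conclusion

The alternance theorem behind CANS follows from one interpolation inequality and induction on the degree. The usual analysis of the extremal set is replaced by the observation that two alternances of equal length and opposite signs contain a longer one.

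## A. Proof of Theorem 3.1

**Existence.** The continuous function $q\mapsto\|q-f\|$ attains a minimum on the compact ball $\{q\in L_n:\|q\|\le2\|f\|\}$. Outside this ball it exceeds its value at $q=0$.

**An alternance makes $p$ the only best approximation.** Suppose that $p-f$ has an alternance of length $n+1$, and let $q\in L_n$ satisfy $\|q-f\|\le\|p-f\|$. Apply Proposition 3.2 with $m=n+1$, $g=p-f$ and $r=p-q$. Here $t=0$, so $q=p$.

**Every best approximation has an alternance.** We use induction on $n\ge0$, for all $f$ at once. For $n=0$, take a point where $|f|$ is largest.

Let $n\ge1$, let $p$ be a best approximation in $L_n$, and put $g=p-f$. We may assume $g\ne0$, since otherwise any $n+1$ points will do. For each real $t\ne0$, choose
$$r_t\in tx^{2n-1}+L_{n-1}\quad\text{minimizing}\quad\|g+r_t\|.$$
This is the problem of best approximation of $-g-tx^{2n-1}$ in $L_{n-1}$. By the induction hypothesis, its error $g+r_t$ has an alternance of length $n$, with some sign $\sigma_t$. Since $p$ is best in $L_n$, we have $\|g\|\le\|g+r_t\|$. Proposition 3.2, applied to the function $g+r_t$ and the polynomial $r_t$, gives
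$$\|r_t\|\le\sigma_t\,t\,b^{2n-1}.$$
Hence $\sigma_t=\operatorname{sign}t$, and $g+r_t\to g$ uniformly as $t\to0$.

Fix $\sigma\in\{-1,1\}$, take $t=\sigma/k$ with $k\to\infty$, and pass to a subsequence along which the $n$ alternance points converge. Their limits $x_1\le\dots\le x_n$ satisfy (1) for $g$, with $m=n$. Consecutive limits are distinct, because $g$ takes opposite nonzero values at them.

Thus $g$ has an alternance of length $n$ of each sign. At the two last points $g$ has opposite signs, so these points differ. Appending the larger of them to the other alternance gives an alternance of length $n+1$.

The three steps together prove (i) and (ii). ∎

## B. Proof of Proposition 3.2

Let $x_1<\dots<x_m$ be the alternance. From (1) and $\|g-r\|\le\|g\|$ we get
$$\sigma(-1)^{m-j}r(x_j)=\|g\|-\sigma(-1)^{m-j}(g-r)(x_j)\ge0.$$
Lagrange's formula, applied to $r(x)/x$ as a polynomial of degree less than $m$ in $x^2$, reads
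$$r=\sum_{j=1}^mc_j\omega_j,\qquad\omega_j(x)=x\prod_{i\ne j}(x^2-x_i^2),\qquad c_j=\frac{r(x_j)}{\omega_j(x_j)}.$$
The sign of $\omega_j(x_j)$ is $(-1)^{m-j}$, so $|c_j|=\sigma c_j$. Each $\omega_j$ is monic of degree $2m-1$, so $\sum_jc_j=t$. Finally, $\|\omega_j\|\le b^{2m-1}$, and therefore
$$\|r\|\le b^{2m-1}\sum_j|c_j|=\sigma t\,b^{2m-1}.\qquad∎$$

*Remark B.1.* The same argument proves the classical alternance theorem for polynomials of degree less than $n$ on any segment $[a,b]$. Take $\omega_j=\prod_{i\ne j}(x-x_i)$, replace $b^{2m-1}$ by $(b-a)^{m-1}$, and vary the coefficient of $x^{n-1}$.

## C. Proof of Proposition 3.3

We have $a<e<b$. The polynomial $P(x)=3e^2x-x^3$ increases on $[a,e]$ and decreases on $[e,b]$, with $P(a)=P(b)=A>0$ and $P(e)=B>A$. Put $\eta=(B-A)/(B+A)$. Then $2P/(B+A)-1$ has norm $\eta$ and takes the values $-\eta,\eta,-\eta$ at $a,e,b$. Theorem 3.1 now applies with $n=2$. ∎

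## D. Proof of Proposition 3.4

Put $s=\varepsilon_k^2\in(0,1)$ and $u=(1+s/3)^{3/2}$. For the interval $[1-\varepsilon_k,1+\varepsilon_k]$, Proposition 3.3 has $A=2(1-s)$ and $B=2u$, so
$$\varepsilon_{k+1}=\frac{u-(1-s)}{u+(1-s)}.$$
This fraction increases with $u$ and equals $s$ when $u=1+s$. Since $u\le(1+s/3)^2\le1+s$, we obtain $\varepsilon_{k+1}\le\varepsilon_k^2$, and hence $\varepsilon_k\to0$. As $s\to0$ we have $u=1+s/2+O(s^2)$, which gives $\varepsilon_{k+1}=\tfrac34s+O(s^2)$. ∎
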